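# Classification with reject option when the cost of rejection varies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies binary classification with a reject option of cost $d$. The benchmark is the best member of a class $\mathcal F$ of classifiers that may themselves reject, and nothing is assumed about the distribution of the data. At a single cost the minimax regret is in general of order $n^{-1/2}$. We ask how large it is when its positive part is averaged over a distribution $\mu$ of costs.

We determine this minimax average within a factor of order $\log^7 n$, for every class of Natarajan dimension at least two, every $\mu$ supported away from zero and every sample size. The answer depends only on $\mu$, the dimension, and the sizes of certain configurations in $\mathcal F$ that we call ladders. One rule, which does not depend on $\mu$, attains the upper bound. It may leave $\mathcal F$, and we do not claim that it is computationally efficient.

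A trichotomy follows when the cost is uniformly distributed on an interval and the rejection regions in $\mathcal F$ are not all equal. If $\mathcal F$ has finite dimension, the rate is, up to logarithms, $1/n$ when these regions have finite Littlestone dimension and $n^{-2/3}$ when they do not. If $\mathcal F$ has infinite dimension, the minimax average does not tend to zero.

*Running title:* Reject option with a varying cost

*MSC2020 Subject classification:* Primary 62C20; secondary 62H30, 68Q32.

*Keywords and phrases:* Classification, empirical risk minimization, Littlestone dimension, margin condition, minimax rates, reject option.

## 1 Introduction

A classifier with reject option is a map $f:\mathcal X\to\{0,1,R\}$, where $R$ means that no label is issued. Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{0,1\}$, and put $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. Following Chow (1970), we charge $1$ for a wrong label and $d\in[0,1/2]$ for a rejection:
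$$L_d(f)=d\,\mathbb P\{f(X)=R\}+\mathbb P\{f(X)\ne Y,\ f(X)\ne R\}.$$
The Bayes rule rejects when $d\le\eta(x)\le 1-d$ and otherwise reports the more likely label. We measure regret against a given class $\mathcal F$:
$$\Delta_d(g)=L_d(g)-\inf_{f\in\mathcal F}L_d(f),\qquad \Delta_d^+(g)=\max\{\Delta_d(g),0\}.$$

Herbei and Wegkamp (2006) obtained fast rates under a margin condition: $\eta(X)$ falls within $t$ of $d$ or $1-d$ with probability $O(t^\alpha)$. Up to logarithms, their rates are $n^{-(1+\alpha)/2}$ for plug-in rules based on a root-$n$ estimate of $\eta$, and $n^{-(1+\alpha)/(2+\alpha)}$ for empirical risk minimizers over a VC class. The second result doubles the approximation error, so it gives a fast rate for $\Delta_d$ only if $\mathcal F$ nearly contains the Bayes rule. Without this proviso, even noiseless labels do not ensure fast rates at $d=1/2$ [Ben-David and Urner (2014)].

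Bousquet and Zhivotovskiy (2021) proved that for $d<1/2$ the rate $\log n/n$ needs no assumption on $P$, provided the benchmark is a VC class that never rejects. If the benchmark may reject as well, as in Cortes, DeSalvo and Mohri (2016), the rate $n^{-1/2}$ returns.

The distributions responsible for this slow rate are tuned to the value of $d$. In practice the cost is set by the user, and whole ranges of costs are inspected through error-reject curves or cost curves [Drummond and Holte (2006)]. We therefore ask at how many costs a single distribution can be hard. For a probability measure $\mu$ on $[0,1/2]$, let
$$\mathcal M_n(\mathcal F,\mu)=\inf_{\widehat f}\ \sup_P\ \mathbb E\int\Delta_d^+(\widehat f_d)\,\mu(\mathrm dd),$$
where $\widehat f_d$ is any classifier computed from $d$ and $n$ independent copies of $(X,Y)$. Because we take the positive part, beating $\mathcal F$ at one cost does not compensate for losing at another.

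Two features of $\mathcal F$ enter the answer. The first is its *Natarajan dimension* $V$. This is the largest number of points at each of which two distinct values can be named so that all combinations of these values occur in $\mathcal F$. We assume $V\ge2$ throughout and write $V_n=\min(V,n)$. The second is the following.

**Definition.** A *ladder* with $K$ rungs of width $v$ consists of disjoint sets $B_1,\dots,B_K\subset\mathcal X$ of $v$ points each, together with labels $y(x)\in\{0,1\}$ on their union, with the following property. For every $j$ and every $S\subseteq B_j$, some $f\in\mathcal F$ equals $y$ on $B_1\cup\dots\cup B_{j-1}\cup S$ and rejects all other points of the ladder.

A ladder remains a ladder if we delete rungs or reduce the width. Let $Q(K,h)$ be the supremum of the $\mu$-mass of a union of $K$ closed intervals of length $h$. Put
$$\psi_n=\max\left\{\ \sup_{\sqrt{V_n/n}\le s\le1}\frac{V_n}{ns}\,\mu\big[\tfrac12-s,\tfrac12\big],\quad \max_{(K,v)}\sqrt{\frac{v}{Kn}}\;Q\Big(K,\sqrt{\frac{Kv}{n}}\Big)\right\},\tag{1}$$
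where $(K,v)$ runs over the sizes of the ladders in $\mathcal F$ with $Kv\le n$. The choice $s=1$ shows that $\psi_n\ge V_n/n$. Our main result is that, for $n\ge2$,
$$c\,\kappa^2\,\psi_n\ \le\ \mathcal M_n(\mathcal F,\mu)\ \le\ C\,\psi_n\log^7n.\tag{2}$$
The upper bound holds for every $\mu$, and the lower bound for every $\mu$ supported in $[\kappa,1/2]$ with $\kappa>0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We ignore questions of measurability, which do not arise for countable $\mathcal F$.

Section 2 proves the lower bound by Assouad's method, in the manner of Massart and Nédélec (2006).

Section 3 constructs the rule. It combines a near-minimizer of the empirical risk at cost $d$ with near-minimizers at *other* costs. The idea of rejecting where two near-minimizers disagree is due to Bousquet and Zhivotovskiy (2021), and is related to the star algorithm of Audibert (2007). The first term of (1) corresponds to their rate.

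Section 4 proves the upper bound. If the rule loses to $\mathcal F$ at many costs, then the near-optimal classifiers at those costs are almost nested, and a large ladder can be extracted from them.

Section 5 evaluates (1) when $\mu$ has dimension $\alpha$. The two exponents of Herbei and Wegkamp reappear without any condition on $P$, and the Littlestone dimension of the rejection regions decides between them. Section 6 gives two examples.

Among related results, omnipredictors [Gopalan et al. (2022), Gibbs and Tibshirani (2025)] control the largest regret over a family of losses. Fast rates for proper losses, as in Okoroafor (2026), concern mixtures over costs in which gains and losses may cancel. Littlestone trees also govern the universal agnostic rates of Hanneke and Moran (2026), where the constants depend on $P$. For other recent work on the sample cost of abstention, see Jiang (2026) and Kalan, Deng and Hamidi (2026).

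## 2 Lower bounds

Let $\mu$ be supported in $[\kappa,1/2]$ and put $\gamma=\kappa/120$. Given labels $y(x)$, write $\pi(x)=\mathbb P\{Y\ne y(x)\mid X=x\}$. We begin with the loss at a single point.

**Lemma 1.** *Let $\kappa\le t\le1/2$, $h\le\gamma$ and $nph^2\le\gamma^2$. Suppose that $x$ has mass $p$ and that $\pi(x)=t+3h\sigma$, where $\sigma$ is a uniform random sign, independent of the rest of $P$. For $d\in[t-h,t]$, the expected loss of any rule, given $X=x$, is at least $t-5h/4$.*

*Proof.* Put $Z=1,-1,0$ according as the rule outputs $y(x)$, $1-y(x)$ or $R$ at $x$. Since $1-t\ge t$ and $d\ge t-h$, its conditional loss is at least $t-h+3h\sigma Z$.

Fix the rest of $P$. As $t+3h\in[\kappa,3/4]$, the Kullback–Leibler divergence between the two laws of the sample is at most $np(6h)^2/(\kappa/4)\le1/200$. By Pinsker's inequality their total variation distance is at most $1/20$. Hence $|\mathbb E\sigma Z|\le1/20$, and the claim follows. □

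Now consider a competitor that outputs $y(x)$ when $\sigma=-1$ and loses at most $t$ when $\sigma=1$. Its expected loss is at most $t-3h/2$. The point $x$ therefore contributes at least $ph/4$ to the expected regret against this competitor.

**Theorem 2.** *If $\mu$ is supported in $[\kappa,1/2]$ and $n\ge2$, then $\mathcal M_n(\mathcal F,\mu)\ge c\kappa^2\psi_n$.*

*Proof.* We start with the second term of (1). Take a ladder with $Kv\le n$, give each of its points mass $p=1/(Kv)$, and put $h=\gamma\sqrt{Kv/n}$.

Divide the costs into cells $(t-h,t]$ with $t=1/2-ih$, $i\ge0$. An interval of length $h/\gamma$ meets at most $2/\gamma$ cells. Keep the $K$ heaviest cells, then the heaviest residue class of $i$ modulo $6$, and discard cells of mass zero. This leaves $K'\le K$ cells of total mass at least $\gamma Q(K,h/\gamma)/12$. Their right endpoints $t_1<\dots<t_{K'}$ lie in $[\kappa,1/2]$ and are at least $6h$ apart.

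Put $\pi(x)=t_j+3h\sigma_x$ on $B_j$ for $j\le K'$, with independent signs, and put $\pi=1/2$ on the remaining rungs. For $d$ in the $j$th cell, compare with the member of $\mathcal F$ given by $S=\{x\in B_j:\sigma_x=-1\}$. On earlier rungs $\pi\le d$, and on later rungs $\min(\pi,1-\pi)\ge d$. Outside $B_j$, this classifier therefore makes a Bayes decision. By Lemma 1, the expected regret at $d$ is at least
$$\frac{vph}{4}=\frac\gamma4\sqrt{\frac v{Kn}}.$$
Integrating over the chosen cells gives $\gamma^2/48$ times the term of this ladder in (1).

For the first term, take $V_n$ points as in the definition of $V$. At each of them one of the two named values is a label, which we call $y(x)$. Give mass $p$ to all points but one. The last point receives the remaining mass and has $\pi=0$, and our competitor outputs its label.

If $s\le\gamma$, use Lemma 1 at the other points with $t=1/2$, $h=s$ and $p=\gamma^2/(ns^2)$. This is possible because $V_np\le1$. When $\sigma_x=1$, the second named value loses at most $1/2$. For every $d\ge1/2-s$ the expected regret is thus at least $(V_n-1)\gamma^2/(4ns)$.

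If $s>\gamma$, take $p=1/(4n)$ and let the $\pi(x)$ be independent and uniform on $\{0,1\}$. The competitor loses at most $d/2$ on average at each light point. Such a point is absent from the sample with probability at least $3/4$, and any rule then loses at least $d$ on average. At every $d\ge\kappa$, the expected regret is at least
$$\frac{(V_n-1)\kappa}{16n}\ge c\kappa^2\frac{V_n}{ns}.\qquad\square$$

**Remark.** If $\mu$ is supported in $[\kappa,1/2-\kappa]$, then in the first construction $\mathcal F$ contains a Bayes rule for every cost. Thus the ladder term is present even when the model is correct.

## 3 Combining empirical risk minimizers

For $a,b\in\{0,1,R\}$, let $a\wedge b$ equal $a$ if $a=b$, and $R$ otherwise. Define a second symmetric operation by $a\vee a=a\vee R=a$ and $0\vee1=R$. Both act pointwise on classifiers. Write $a\preceq b$ if $a=R$ or $a=b$. The Bayes rules increase in this order as $d$ grows. Put
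$$\delta(f,g)=\mathbb P\{f(X)\ne g(X)\},\qquad w(f,g)=\mathbb P\{f(X)\not\preceq g(X)\},$$
and let $\chi(f,g)$ be the probability that $f$ and $g$ issue opposite labels.

Our first lemma shows that a violation of the order can be turned into a gain. It is an exchange argument of the kind used for parametric lattice problems by Topkis (1978).

**Lemma 3.** *For $d\le d'\le1/2$ and any classifiers $f,g$,*
$$L_d(f\wedge g)+L_{d'}(f\vee g)=L_d(f)+L_{d'}(g)-(d'-d)\,w(f,g)-(1-2d')\,\chi(f,g).$$
*Moreover, $\delta(f\wedge g,f)$ and $\delta(f\vee g,g)$ are at most $w(f,g)$.*

*Proof.* Where $f\preceq g$, we have $f\wedge g=f$ and $f\vee g=g$. Where $f$ issues a label and $g$ rejects, the two values are exchanged, which saves $d'-d$. Where the labels are opposite, a total loss of $1$ is replaced by $d+d'$, which saves $(d'-d)+(1-2d')$. □

We now define the rule. From here until the statement of Theorem 8, we have two independent samples, each of size $n=2^\lambda$ with $\lambda\ge1$. Let $\widehat L_d$ be the empirical risk on the first. Let $\widetilde L_d$ and $\widetilde\delta$ be the empirical versions of $L_d$ and $\delta$ on the second. Put
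$$\mathcal D=\{0,1/n,2/n,\dots,1/2\},\qquad \mathcal S=\{1,1/2,1/4,\dots,1/n\},$$
$$\mathcal G_d(s)=\{f\in\mathcal F:\Delta_d(f)\le s\},\qquad \widehat{\mathcal G}_d(s)=\{f\in\mathcal F:\widehat L_d(f)\le\min_{\mathcal F}\widehat L_d+s\}.$$
For $d\in\mathcal D$, proceed as follows.

1. Let $\widehat f_d$ minimize $\widehat L_d$ over $\mathcal F$.
2. For every $d'\in\mathcal D$, $s\in\mathcal S$ and $*\in\{\wedge,\vee\}$, take a minimizer of $\widehat L_d$ over $\{f*g: f\in\widehat{\mathcal G}_d(2s),\ g\in\widehat{\mathcal G}_{d'}(2s)\}$.
3. Among these candidates and $\widehat f_d$, let $\widetilde f_d$ minimize
$$\widetilde L_d(g)+C_0\sqrt{\lambda\,\widetilde\delta(g,\widehat f_d)/n},$$
where $C_0$ is a sufficiently large absolute constant.

Any other cost is first rounded down to $\mathcal D$. The last step is a variance penalization, as in Maurer and Pontil (2009).

For the analysis we may assume that
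$$n\ge C_2V\lambda^4\tag{3}$$
for a large absolute constant $C_2$, because otherwise the upper bound in (2) is trivial. We use Natarajan's lemma: $\mathcal F$ has at most $(9m)^V$ restrictions to any $m$ points [Shalev-Shwartz and Ben-David (2014, Lemma 29.4)].

Call a family *$\rho$-separated* if its pairwise $\delta$-distances exceed $\rho$. For nonempty $\mathcal G\subseteq\mathcal F$, let $H(\mathcal G,\rho)$ be the logarithm of the largest size of a $\rho$-separated subfamily, and put
$$\Gamma(\mathcal G)=\max_{\rho\in\mathcal S}\rho H(\mathcal G,\rho).$$
If $M\ge 2$ classifiers are $1/n$-separated, then $m=\lceil2n\log M\rceil$ random points distinguish them all with positive probability. Hence $M\le(9m)^V$, which gives
$$H(\mathcal G,\rho)\le CV\lambda\qquad(\rho\in\mathcal S).\tag{4}$$
If two members of $\mathcal G$ are at distance $D>1/n$, some $\rho\in\mathcal S$ lies in $[D/2,D)$, and then $H(\mathcal G,\rho)\ge\log2$. Therefore
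$$\operatorname{diam}\mathcal G\le1/n+3\Gamma(\mathcal G).\tag{5}$$

**Lemma 4.** *Fix $d$, an operation $*\in\{\wedge,\vee\}$ and nonempty $\mathcal G,\mathcal G'\subseteq\mathcal F$. With probability at least $1-n^{-5}$, the oscillation of $\widehat L_d-L_d$ over $\mathcal G*\mathcal G'=\{f*g:f\in\mathcal G,\ g\in\mathcal G'\}$ is at most*
$$C\lambda^{3/2}\sqrt{\frac{\Gamma(\mathcal G)+\Gamma(\mathcal G')}n}+\frac{CV\lambda^2}n.$$

*Proof.* Fix one member of each class. For each $\rho\in\mathcal S$, extend these to maximal $\rho$-separated subfamilies of $\mathcal G$ and $\mathcal G'$. Let $f_\rho$ and $g_\rho$ be members of these subfamilies within distance $\rho$ of $f$ and $g$. Then $f_1*g_1$ does not depend on $f$ or $g$.

For $\rho<1$, consider the difference between the losses of $f_\rho*g_\rho$ and $f_{2\rho}*g_{2\rho}$. It is bounded by $1$ and vanishes outside a set of probability $6\rho$. There are at most $e^{2H}$ such differences, where $H=H(\mathcal G,\rho)+H(\mathcal G',\rho)$.

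If $H=0$, they all vanish. Otherwise $H\ge\log2$. By Bernstein's inequality and (4), with probability at least $1-n^{-7}$ all their empirical means deviate from their expectations by at most
$$C\sqrt{\frac{\rho(H+\lambda)}n}+\frac{C(H+\lambda)}n\le C\sqrt{\frac{\lambda\rho H}n}+\frac{CV\lambda}n.$$
We sum this over the $\lambda$ scales.

It remains to compare $f*g$ with $f_{1/n}*g_{1/n}$. The sets $\{f\ne f'\}$ with $f,f'\in\mathcal F$ have at most $(18n)^{2V}$ traces on $2n$ points. Apply the Vapnik–Chervonenkis inequality for relative deviations [Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)]. With probability at least $1-n^{-6}$, each such set has empirical measure at most twice its probability plus $CV\lambda/n$. The last comparison thus costs at most $CV\lambda/n$. □

We localize in the usual way; see Koltchinskii (2006). Let $C_1\ge4$ be a large absolute constant, fixed before $C_2$. Let $r_0$ be the smallest integer power of two that is at least $C_1V\lambda^2/n$. For $d\in\mathcal D$, let $r(d)$ be the smallest power of two $r\ge r_0$ such that
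$$\Gamma(\mathcal G_d(s))\le\frac{ns^2}{C_1\lambda^3}\quad\text{for all powers of two } s\ge r.\tag{6}$$
This number is not random, and $r(d)\le1$ by (3) and (4). Call $d\in\mathcal D$ *hard* if $\Delta_d(\widetilde f_d)>0$.

**Lemma 5.** *With probability at least $1-1/n$, the following statements hold.*

*(a) For all $d\in\mathcal D$, we have $\Delta_d(\widetilde f_d)\le Cr(d)$.*

*(b) If $d<d'$ are hard and $r(d)=r(d')=r$, then all $f\in\mathcal G_d(r)$ and $g\in\mathcal G_{d'}(r)$ satisfy*
$$w(f,g)\le\frac{Cr}{d'-d}+\frac{C\lambda}{n(d'-d)^2}.$$

*(c) If $d$ is hard and $r(d)=r$, then $(1-2d)\chi(f,g)\le Cr$ for all $f,g\in\mathcal G_d(r)$.*

*Proof.* Apply Lemma 4 to $\mathcal G_d(s)*\mathcal G_{d'}(s)$ for all $d,d'\in\mathcal D$, both operations, and all powers of two $s$ between $\max\{r(d),r(d')\}$ and $4$. If $C_1$ is large, then outside an event of probability $n^{-2}$ each oscillation is at most $s/8$. This covers $\mathcal G_d(s)$ itself, since $f\wedge f=f$.

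Fix $d$, put $r=r(d)$, and choose $f^\circ\in\mathcal G_d(r/8)$. Let $f\in\mathcal F$ and $t=\Delta_d(f)$. Using the smallest power of two $s\ge\max(t,r)$, we obtain
$$\tfrac34t-\tfrac14r\le\widehat L_d(f)-\widehat L_d(f^\circ)\le\tfrac54t+\tfrac18r.$$
In particular, $\widehat L_d(f^\circ)$ is within $r/4$ of the minimum over $\mathcal F$. It follows that
$$\widehat f_d\in\mathcal G_d(r)\subseteq\widehat{\mathcal G}_d(2r)\subseteq\mathcal G_d(4r).\tag{7}$$

Now condition on the first sample. There are at most $n^3$ pairs consisting of a cost $d\in\mathcal D$ and a candidate $g$. Abbreviate $\delta=\delta(g,\widehat f_d)$, and likewise $\widetilde\delta$. By Bernstein's inequality, outside an event of probability $n^{-2}$ all these pairs satisfy
$$\delta\le2\widetilde\delta+C\lambda/n,\qquad\widetilde\delta\le2\delta+C\lambda/n,$$
$$\big|(\widetilde L_d-L_d)(g)-(\widetilde L_d-L_d)(\widehat f_d)\big|\le C_0\sqrt{\lambda\widetilde\delta/n}+C\lambda/n.$$
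The definition of $\widetilde f_d$ then gives, for every candidate $g$,
$$L_d(\widetilde f_d)\le L_d(g)+C\sqrt{\lambda\,\delta(g,\widehat f_d)/n}+C\lambda/n.\tag{8}$$
Taking $g=\widehat f_d$ proves (a).

Next let $r(d)=r(d')=r$, $f\in\mathcal G_d(r)$ and $g\in\mathcal G_{d'}(r)$. Let $\widehat g$ be the candidate at cost $d$ indexed by $(d',r,*)$. By (7) and the oscillation bound at $s=4r$,
$$L_d(\widehat g)\le L_d(f*g)+r/2.$$
By (5) and (6), the diameters of $\mathcal G_d(4r)$ and $\mathcal G_{d'}(4r)$ are at most $D=Cnr^2/\lambda$. Hence $\delta(\widehat g,\widehat f_d)\le\delta(f*g,f)+3D$, and (8) yields
$$L_d(\widetilde f_d)\le L_d(f*g)+Cr+C\sqrt{\lambda\,\delta(f*g,f)/n}.$$

Suppose that $d\le d'$ are both hard. Use the last inequality at $d$ with $\wedge$, and at $d'$ with $\vee$ and the roles of $f$ and $g$ exchanged. Add the two and apply Lemma 3. Since the sum of the two regrets is positive,
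$$(d'-d)\,w(f,g)+(1-2d')\,\chi(f,g)\le Cr+C\sqrt{\lambda w(f,g)/n}.$$
For $d<d'$, solving for $w(f,g)$ gives (b). For $d=d'$ we have $w(f,g)\le D$, which gives (c). □

## 4 From hard costs to ladders

In the next two lemmas, $\rho\in\mathcal S$ and $N$ is an integer with $1\le N\le n$. We put
$$m=\lceil12N/\rho\rceil,\qquad\varepsilon=1/(5000\lambda),\qquad v=\lceil N/(30\lambda)\rceil.$$
By (3), $9(m+1)\le n^3$. We use the sampling argument of Dudley (1978). If $2^N$ functions differ pairwise with probability at least $\rho/2$, then $m$ random points fail to distinguish them all with probability at most $4^Ne^{-6N}\le1/100$.

The first lemma converts approximate nesting into an exact ladder.

**Lemma 6.** *Let $1\le K\le n$, and let $\mathcal H_0,\dots,\mathcal H_{2K}\subseteq\mathcal F$ each contain a $\rho$-separated family of size $2^N$. Suppose that*
$$w(f,g)\le\frac{\varepsilon\rho}{j-i}\qquad\text{for all } i<j,\ f\in\mathcal H_i,\ g\in\mathcal H_j.$$
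*Then $K\le2/\rho$, and $\mathcal F$ has a ladder with $\lceil K/4\rceil$ rungs of width $v$.*

*Proof.* Choose $a_i\in\mathcal H_{2i}$ for $0\le i\le K$. For $1\le j\le K$, choose a $\rho$-separated family $\mathcal N_j\subseteq\mathcal H_{2j-1}$ of size $2^N$. The sets
$$U_j=\{x:\ a_0(x)=\dots=a_{j-1}(x)=R,\ \ a_j(x)=\dots=a_K(x)\ne R\}$$
are disjoint. On their union put $y=a_K$.

We first show that the members of $\mathcal N_j$ remain separated on $U_j$. For $f\in\mathcal N_j$, the relations
$$a_i(x)\preceq f(x)\ \ (i<j),\qquad f(x)\preceq a_i(x)\ \ (i\ge j)\tag{9}$$
hold simultaneously outside a set of probability $2\varepsilon\rho(1+\log K)\le\rho/4$. Suppose that $f$ and $f'$ both satisfy (9) at a point $x$ where they differ. Then $a_i(x)=R$ for all $i<j$. One of $f(x)$ and $f'(x)$ is a label, and all $a_i(x)$ with $i\ge j$ equal that label. Thus $x\in U_j$.

Consequently, distinct members of $\mathcal N_j$ differ on a subset of $U_j$ of probability at least $\rho/2$. In particular, $K\le2/\rho$.

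For $f\in\mathcal N_j$, let $E(f)=\{a_{j-1}\not\preceq f\}\cup\{f\not\preceq a_j\}$. This set has probability at most $2\varepsilon\rho$. Outside it,
$$f=y\ \text{on } U_i\ \ (i<j),\qquad f\in\{y,R\}\ \text{on } U_j,\qquad f=R\ \text{on } U_i\ \ (i>j).\tag{10}$$

Let $W$ be the set of values of $m$ independent copies of $X$. Call $j$ *good* if the members of $\mathcal N_j$ have distinct restrictions to $W\cap U_j$ and the average of $|E(f)\cap W|$ over $f\in\mathcal N_j$ is at most $104\varepsilon N$. This average has expectation at most $2\varepsilon\rho m\le26\varepsilon N$. Each $j$ is therefore good with probability at least $1/2$. Fix a set $W$ for which at least $K/2$ indices are good.

Put $b=\lfloor416\varepsilon N\rfloor$. For good $j$, at least three quarters of the members of $\mathcal N_j$ satisfy $|E(f)\cap W|\le b$. The set $W$ has at most $(m+1)^b$ subsets of size at most $b$. Hence there is a subfamily $\mathcal N_j'$ of size at least $\frac34\,2^N(m+1)^{-b}$ on which $E(f)\cap W$ equals one fixed set $E_j$, with $|E_j|\le b$.

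Let $E$ be the union of the $E_j$ over all good $j$. Since the $U_j$ are disjoint, at least half of the good indices satisfy $|E\cap U_j|\le2b$. Retain these indices. For each of them, the number of restrictions of $\mathcal N_j'$ to $W_j=(W\cap U_j)\setminus E$ is at least
$$\tfrac34\,2^N(m+1)^{-b}\,3^{-2b}\ \ge\ \tfrac34\,2^{N-3\lambda b}\ \ge\ \tfrac34\,2^{3N/4}\ \ge\ 2^{N/4}.$$

Every member of $\mathcal N_j'$ satisfies (10) on all of $W\setminus E$. At each $x\in W_j$, these restrictions thus take only the values $y(x)$ and $R$. By Sauer's lemma they shatter a subset of $W_j$ of size at least $(N/4)/\log_2(m+1)\ge N/(12\lambda)$. Let $B_j$ consist of $v$ of its points. By (10), the sets $B_j$ with retained indices form a ladder, and there are at least $K/4$ of them. □

A single rung needs less.

**Lemma 7.** *Suppose that $2^N$ members of $\mathcal F$ have rejection regions whose pairwise symmetric differences have probability at least $\rho/2$. Then $\mathcal F$ has a ladder with one rung of width $v$.*

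*Proof.* Some $m$ points distinguish all these regions. By Sauer's lemma, the regions shatter a set $Z$ of size $u\ge N/(3\lambda)$. For each $S\subseteq Z$, choose $f_S\in\mathcal F$ that issues labels on $S$ and rejects $Z\setminus S$.

For uniformly random $y:Z\to\{0,1\}$, the expected number of sets $S$ such that $f_S=y$ on $S$ is $\sum_S2^{-|S|}=(3/2)^u$. Fix $y$ with at least this many such sets. A family of subsets of $Z$ with VC dimension at most $u/10$ has at most $(10e)^{u/10}<(3/2)^u$ members. Our family therefore shatters more than $u/10$ points, and these form the rung. □

For a sample of arbitrary size $n\ge4$, we run the rule of Section 3 on two subsamples of size $n'$, the largest power of two with $2n'\le n$. For $n<4$ the output is arbitrary.

**Theorem 8.** *For every $n\ge2$, every $P$ and every probability measure $\mu$ on $[0,1/2]$,*
$$\mathbb E\int\Delta_d^+(\widetilde f_d)\,\mu(\mathrm dd)\le C\psi_n\log^7n.$$

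*Proof.* Since $n'>n/4$ and $Q(K,2h)\le2Q(K,h)$, we have $\psi_{n'}\le4\psi_n$. We may therefore return to the setting of two samples of size $n=2^\lambda$ and assume (3).

The failure of Lemma 5 contributes at most $1/n$ to the expectation, and so does the rounding of costs. Fix samples for which Lemma 5 holds. Costs that round to a point with $r(d)=r_0$ contribute at most $Cr_0\le C\lambda^2\psi_n$. Grid points that are not hard contribute nothing further.

Let $d$ be hard with $r=r(d)>r_0$. The inequality in (6) holds at $s=r$ and fails at $s=r/2$. Hence some $\rho\in\mathcal S$ satisfies
$$\frac{H_0}4<H(\mathcal G_d(r),\rho)\le H_0,\qquad H_0=\frac{nr^2}{C_1\lambda^3\rho}.$$
Choose one such $\rho$ and call $(r,\rho)$ the *type* of $d$. There are at most $(\lambda+1)^2$ types. Fix a type that occurs, and let $I$ be the set of costs that round to a hard point of this type. By Lemma 5(a), it suffices to prove that
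$$r\mu(I)\le C\lambda^5\psi_n.\tag{11}$$

Put $h=r/\rho$ and $N=\max\{1,\lfloor H_0/4\rfloor\}$. For each $d$ of this type, $\mathcal G_d(r)$ contains a $\rho$-separated family of size $2^N$. Also $H_0\ge\log2$, so $N/2\le H_0\le8N$. Together with (3) and (4), this gives
$$\frac{2\lambda^3N}n\le rh=\rho h^2\le\frac{C\lambda^3N}n,\qquad N\le CV\lambda\le n.\tag{12}$$

Let $A=C_3\lambda$, where $C_3$ is a large absolute constant. Let $d_0$ be the smallest point of our type, and let $d_{i+1}$ be the smallest one that is at least $d_i+Ah$. This produces points $d_0<\dots<d_{J-1}$. Since $h\ge1/n$, the set $I$ is covered by the $J$ intervals $[d_i,d_i+2Ah]$.

We record how a ladder controls such intervals. Suppose that $h\le1$ and that $\mathcal F$ has a ladder with $K'\le2/\rho$ rungs of width $v=\lceil N/(30\lambda)\rceil$. By (12), $h_0=\sqrt{K'v/n}$ is at most $h$. In particular $K'v\le n$, so this ladder is counted in (1). Any union $I'$ of at most $16K'$ intervals of length $2Ah$ has mass at most $48A(h/h_0)Q(K',h_0)$. Hence
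$$r\mu(I')\le\frac{48A\,rh}{h_0}\,Q(K',h_0)\le C\lambda^5\frac v{nh_0}\,Q(K',h_0)\le C\lambda^5\psi_n.\tag{13}$$

Suppose first that $J\ge3$, and put $K=\lfloor(J-1)/2\rfloor$. Let $i<j$, $f\in\mathcal G_{d_i}(r)$ and $g\in\mathcal G_{d_j}(r)$. Lemma 5(b) and (12) give
$$w(f,g)\le\frac{C\rho}{A(j-i)}+\frac{C\lambda}{nh^2A^2(j-i)^2}\le\frac{C\rho}{A(j-i)}\le\frac{\varepsilon\rho}{j-i},$$
provided $C_3$ is large. Lemma 6 yields a ladder with $K'=\lceil K/4\rceil\le2/\rho$ rungs of width $v$. Moreover, $J\le16K'$ and $Ah\le1/2$. Thus (13) proves (11).

If $J\le2$, we treat each of the intervals separately. Suppose that $1/2-d_i>Ah$. By Lemma 5(c), $\chi(f,g)\le C\rho/A\le\rho/2$ on $\mathcal G_{d_i}(r)$. The rejection regions of a $\rho$-separated family therefore satisfy the hypothesis of Lemma 7, and (13) applies with $K'=1$.

Suppose finally that $1/2-d_i\le Ah$. The costs in the interval then lie in $[1/2-s,1/2]$, where $s=\min\{1,\max(Ah,\sqrt{V/n})\}$. By (12), $r^2\le rh\le C\lambda^4V/n$. Hence
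$$rs\le A\,rh+r\sqrt{V/n}\le C\lambda^5V/n.$$
So $r\mu[1/2-s,1/2]$ is at most $C\lambda^5$ times the first term of (1). This proves (11) in all cases. □

Theorems 2 and 8 together establish (2).

## 5 Rates of convergence

For $0\le\alpha\le1$, call $\mu$ *$\alpha$-regular* if there are constants $a_1,a_2>0$ such that
$$a_1t^\alpha\le\mu[d-t,d+t]\le a_2t^\alpha$$
for all $d$ in its support and all $0<t\le1$. A point mass has $\alpha=0$, and a uniform distribution on an interval has $\alpha=1$. The right-hand inequality has the form of a margin condition, but it concerns the cost and not the data.

Consider a complete binary tree with points of $\mathcal X$ at its internal nodes. A family of sets shatters the tree if every path from the root to a leaf, read as a list of membership answers, is realized by a set in the family. The *Littlestone dimension* is the supremum of the depths of shattered trees. Let $\ell$ be the Littlestone dimension of the rejection regions $\{x:f(x)=R\}$, $f\in\mathcal F$.

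**Theorem 9.** *Let $\mu$ be $\alpha$-regular and supported away from zero, and suppose that the rejection regions in $\mathcal F$ are not all equal. Up to constants depending on $\mathcal F$ and $\mu$, and a factor $\log^7n$ in the first two upper bounds, $\mathcal M_n(\mathcal F,\mu)$ is of order*
$$\begin{cases}n^{-(1+\alpha)/2}&\text{if } V<\infty\text{ and }\ell<\infty,\\ n^{-(1+\alpha)/(2+\alpha)}&\text{if } V<\infty\text{ and }\ell=\infty,\\ 1&\text{if } V=\infty.\end{cases}$$

*Proof.* If $V=\infty$, then $\psi_n\ge1$. Assume from now on that $V<\infty$.

For $h\le1$, the quantity $Q(K,h)$ is of order $\min(1,Kh^\alpha)$. The upper bound is immediate. For the lower bound, take a maximal set of support points at mutual distances greater than $h$. If it has at least $K$ points, we obtain $K$ disjoint intervals of length $h$, each of mass at least $a_1(h/2)^\alpha$. Otherwise $2K$ intervals of length $h$ cover the support, and $Q(K,h)\ge1/2$.

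The first term of (1) is thus at most $a_2(V_n/n)^{(1+\alpha)/2}$, and a ladder contributes a term of order
$$\min\left\{\Big(\frac v{Kn}\Big)^{1/2},\ \Big(\frac{Kv}n\Big)^{(1+\alpha)/2}\right\}\le\Big(\frac vn\Big)^{(1+\alpha)/(2+\alpha)}.\tag{14}$$
The inequality follows by taking the geometric mean with weights $(1+\alpha)/(2+\alpha)$ and $1/(2+\alpha)$. It is sharp up to a constant when $K=\lfloor(n/v)^{\alpha/(2+\alpha)}\rfloor$.

Listing the points of a ladder rung by rung turns it into a ladder with $Kv$ rungs of width one. Binary search along this list shows that $\ell\ge\lfloor\log_2(Kv+1)\rfloor$. If $\ell<\infty$, the products $Kv$ are therefore bounded. At least one ladder exists, because two rejection regions differ. This gives the first case.

Now let $\ell=\infty$. We use a theorem of Shelah and Hodges, stated as Theorem 3 in Alon et al. (2019). For every $M$, it provides points $x_1,\dots,x_M$ and classifiers $f_1,\dots,f_M\in\mathcal F$ such that $f_i(x_j)=R$ exactly when $i\le j$.

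Color each pair $j<i$ by the label $f_i(x_j)$. For large $M$, Ramsey's theorem gives indices $i_1<\dots<i_{2K+1}$ whose pairs all have the same color. The points $x_{i_2},x_{i_4},\dots,x_{i_{2K}}$ then form a ladder of width one, with classifiers $f_{i_1},f_{i_3},\dots,f_{i_{2K+1}}$. Thus $K$ can be chosen freely when $v=1$. Every ladder has $v\le V$, so (14) gives the second case. □

The theorem also covers uniform distributions on intervals that start at zero. The upper bound does not involve $\kappa$, and the lower bound can be applied to the upper half of the interval. This leads to a statement about fixed costs.

**Corollary 10.** *Let $V<\infty$. For every $P$ and Lebesgue-almost every $d\in[0,1/2]$,*
$$\mathbb E\,\Delta_d^+(\widetilde f_d)=O(n^{-2/3}\log^9n).$$
*If also $\ell<\infty$, the bound improves to $O(n^{-1}\log^9n)$. The constants may depend on $\mathcal F$, $P$ and $d$.*

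*Proof.* Let $b_n$ be $n^{-2/3}$ or $n^{-1}$, respectively, and let $e_j(d)$ be the expected positive regret at sample size $2^j$. Theorem 8 and the preceding upper bounds on $\psi_n$ give $\int_0^{1/2}e_j\le C'j^7b_{2^j}$, with $C'$ depending on $\mathcal F$. The series $\sum_je_j(d)/(j^9b_{2^j})$ is therefore integrable, and so it is finite almost everywhere. The rule is the same for all $n\in[2^j,2^{j+1})$. □

**Remark.** The exponent $2/3$ is familiar when the model is correct. Integrating Lemma 1 of Herbei and Wegkamp (2006) shows that the excess risk of a plug-in rule over the Bayes risk, averaged uniformly over $[0,1/2]$, equals $\mathbb E\{\widehat\eta(X)-\eta(X)\}^2$. For monotone $\eta$ on the line, $n^{-2/3}$ is the rate of isotonic regression [Zhang (2002)]. Theorem 9 identifies the classes that have this rate, and shows that an incorrect model does not make it worse beyond logarithms.

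## 6 Illustrations

We compare two classes on $\mathbb R^k$, with $2\le k\le n$ and $\mu$ as in Theorem 9. Both have $V$ of order $k$, by Sauer's lemma for halfspaces. The rates below hold up to logarithms and constants depending on $\mu$.

*Linear rules with a reject band.* Here $f(x)=0$ if $\beta^Tx\le a$, $f(x)=1$ if $\beta^Tx>b$, and $f(x)=R$ otherwise, where $a\le b$. Let $Z$ consist of $k$ affinely independent points of $\mathbb R^{k-1}$, and put $B_j=\{j\}\times Z$.

Given $S\subseteq B_j$, choose an affine function $\varphi$ that equals $-1/2$ at the points of $Z$ corresponding to $S$ and $1/2$ at the others. Take
$$\beta^Tx-a=x_1-j+\varphi(x_2,\dots,x_k)$$
and let $b$ be large. This gives ladders of width $k$ with any number of rungs and $y\equiv0$. By (14), the minimax rate is $(k/n)^{(1+\alpha)/(2+\alpha)}$.

This is the rate of Herbei and Wegkamp for VC classes. Here it holds on average over the cost, for every $P$, and with leading constant one in front of the approximation error.

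*Checklists.* Now $f$ rejects if $x_i>0$ for some $i$ in a chosen subset of the coordinates, and otherwise follows a linear classifier. List the points of a ladder rung by rung. Each point has a positive entry in a coordinate where no earlier point does, so $Kv\le k$. The unit vectors form one rung of width $k$. The minimax rate is therefore $(k/n)^{(1+\alpha)/2}$.

At a fixed positive cost, both classes have minimax regret $\sqrt{k/n}$. For a uniformly distributed cost, their rates are $(k/n)^{2/3}$ and $k/n$.

The second example also shows that it can be necessary to leave $\mathcal F$. Put all the mass on one point with negative coordinates, and let $\eta=1/2\pm c/\sqrt n$ there. No checklist rejects this point, and both labels are available. By the usual two-point argument, any rule with values in $\mathcal F$ has expected regret at least $c/\sqrt n$ at every cost, on average over the two signs. In particular, the empirical risk minimizer cannot attain the rate $k/n$.
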